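# Twice-Universal Simulation of Markov Sources: The Optimal Trade-off Between Accuracy and Mutual Information

Claude

*Autonomous unpublished manuscript*

***Abstract*— A simulator receives $n$ symbols from a Markov source of unknown order and must produce $n$ new symbols with nearly the same law, depending as little as possible on its input. When the error in the law is exponentially small, the least mutual information between input and output is known to be the entropy of the Markov type, $\frac m2\log n+O(1)$, where $m$ is the number of free parameters. We find the optimum for vanishing sub-exponential errors $\delta$, for sources with positive transition probabilities. If $\delta$ bounds the variational distance and $n\delta\to\infty$, a scheme that does not know the order achieves $\frac m2\log(\kappa_m/\delta)+o(1)$, where $\kappa_m=(m/2e)^{m/2}/\Gamma(m/2)$. No scheme does better throughout an open set of sources, even if it knows the order. If $n\delta\to0$, the entropy of the type remains optimal to within $o(1)$. If $\delta$ instead bounds the mass of the sequences whose probability is altered, the optimum is $1-\delta$ times the entropy of the type, again to within $o(1)$.**

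## I. Introduction

To simulate a source is to convert fair random bits into a sample that obeys the law of the source. For a known law, the problem is treated in [1]–[3], among others. In the universal version, due to Merhav and Weinberger [4], the law $P$ is known only to lie in a parametric family, and the simulator observes a training sequence $X^n$ drawn from it. We consider an output $Y^n$ of the same length and an unlimited supply of random bits. There are two requirements:

C1. The law $Q$ of $Y^n$ equals $P$, for each source in the family.

C2. Subject to C1, $I(X^n;Y^n)$ is minimal.

For Markov sources of known order $k$ over $\alpha$ letters, it is optimal to draw uniformly from the type class $T$ of $X^n$ [4]. The mutual information is then
$$H(T)=H(X^n)-\boldsymbol E\log|T|=\tfrac m2\log n+O(1),\qquad m=\alpha^k(\alpha-1).$$

Martín, Merhav, Seroussi, and Weinberger [5] studied the *twice-universal* problem, in which $k$ is unknown. There C1 forces $Y^n=X^n$ and has to be relaxed. Their scheme alters the probabilities only on a set of exponentially small mass and achieves $H(T)+o(1)$ [5, Theorem 1]. They also prove that no scheme with such an exponentially small exceptional set does better [5, Theorem 2].

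Other relaxations of C1 include distance constraints, for which single-letter formulas for the per-symbol conditional entropy are given in [6], and the individual sequence setting of [7]. The construction of [5] was later applied to random number generation [8]. Closest in its error criterion to the present paper is the work of Hayashi and Tan [9], who compress an i.i.d. sample so that its law can be regenerated approximately. Their cost is the length of the stored description, whose leading term is $\frac m2\log n$ for every fixed error level. These results do not determine how the mutual information depends on the error, or how small the error must be for the cost $\frac m2\log n$ to be unavoidable.

We answer both questions for sources with positive transition probabilities. Let $\delta=\delta_n$ vanish sub-exponentially, and require the variational distance between $Q$ and $P$ to be at most $\delta$. We show that the optimal mutual information, with or without knowledge of the order, is
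$$
\begin{cases}
H(T)+o(1), & n\delta\to0,\\
\frac m2\log n+O(1), & n\delta=O(1),\\
\frac m2\log(\kappa_m/\delta)+o(1), & n\delta\to\infty,
\end{cases}
\qquad\text{where}\quad \kappa_m=\frac{(m/2e)^{m/2}}{\Gamma(m/2)}. \tag{1}
$$
For example, an error of $n^{-1/2}$ halves the cost obtained in [5], and an error of $1/\log n$ reduces it to $\frac m2\log\log n+O(1)$. The upper bounds and the first two lower bounds hold at every source. The third lower bound holds at every source up to $O(1)$, and with the constant $\kappa_m$ on average over any neighborhood. When $\delta$ is of exact order $1/n$, we do not identify the bounded term.

The scheme for the third case has three steps:

a. Estimate the order and compute the type of $x^n$.

b. Redraw the final state, and add rounded Gaussian noise to the transition counts.

c. Draw uniformly from the resulting type class.

Resampling given a modified sufficient statistic is a known idea. It is used for goodness-of-fit testing in [10] and for sample amplification in [11]. Here the difficulty is that $\delta$ may be far smaller than $n^{-1/2}$, the error of a normal approximation. Moreover, a Markov type determines the final state. Keeping that state costs a constant amount of information, while redrawing it perturbs the law at order $n^{-1/2}$. We choose the mean of the noise so that this perturbation cancels. The converses compare Bayes risks before and after the simulator, as in Le Cam's theory of approximate sufficiency [12].

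We also solve the problem under the criterion of [5] itself. If the sequences with $Q(y^n)\ne P(y^n)$ may have mass $\delta$, the optimum is $(1-\delta)H(T)+o(1)$. Thus the exponential decay assumed in [5, Theorem 2] can be weakened to $\delta=o(1/\log n)$, and no further.

Section II collects the facts on Markov types that we need. Section III proves (1), and Section IV treats the criterion of [5].

## II. Preliminaries

Logarithms are natural, and we drop the superscript $n$ from sequences. The alphabet $\mathcal A$ has $\alpha\ge2$ letters, and every sequence is preceded by an all-zero past. For order $k$, the states are $\mathcal S=\mathcal A^k$. A word $e=sa\in\mathcal A^{k+1}$ is an edge from $s$ to the state formed by its last $k$ letters. For a real vector $v$ indexed by edges, put
$$v(s)=\sum_a v(sa),\qquad \partial v(s)=\sum_a v(sa)-\sum_a v(as),\qquad \|v\|=\max_e|v(e)|.$$
The space $\mathcal V=\{v:\partial v=0,\ \sum_e v(e)=0\}$ has dimension $m$. We fix a basis of its lattice $\Lambda$ of integer points, and thereby identify $\mathcal V$ with $\mathbb R^m$ and $\Lambda$ with $\mathbb Z^m$. Gradients, matrices, volume, and the Euclidean norm $|\cdot|$ refer to these coordinates. We write $G$ for a standard Gaussian vector in $\mathbb R^m$ and $\varphi$ for its density.

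A source with positive transition probabilities is parametrized by its stationary edge distribution, a point of
$$\Theta_k=\Big\{\theta:\ \theta(e)>0\ \text{for all } e,\ \ \partial\theta=0,\ \ \sum_e\theta(e)=1\Big\}.$$
This is a convex open subset of a translate of $\mathcal V$. The source $P_\theta$ has transition probabilities $p_\theta(sa)=\theta(sa)/\theta(s)$ and stationary state probabilities $\theta(s)$. The sources of minimal order $k$ form an open subset $\Theta_k^\circ$.

Estimates are for large $n$, and are uniform for parameters in the compact sets under discussion. The positive constants $c,C$ may depend on those sets and may change from line to line.

Define
$$D(t\|\theta)=\sum_e t(e)\log\frac{p_t(e)}{p_\theta(e)},\qquad (\Pi_t v)(sa)=v(sa)-p_t(sa)v(s).$$
The Hessian $J(t)$ of $D$ in $t$ is given by $v^{\mathsf T}J(t)v=\sum_e(\Pi_tv)(e)^2/t(e)$. If $v\in\mathcal V$ and $\Pi_tv=0$, then $s\mapsto v(s)$ is an invariant signed measure of total mass zero, so $v=0$. Hence $J(t)$ is positive definite. On compact convex sets, with $v=t-\theta$, we therefore have
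$$D\ge c|v|^2,\qquad D=\tfrac12v^{\mathsf T}J(t)v+O(|v|^3),\qquad \nabla_tD=J(t)v+O(|v|^2). \tag{2}$$
Let $R(t)=J(t)^{1/2}$ and $B(t)=(2\pi)^{-m/2}\det R(t)$.

The type of $x$ is its vector $N$ of edge counts. If $s_0$ is the initial state and $f$ the final state, then $\partial N=\mathbf 1_{s_0}-\mathbf 1_f$. For each $f$, fix an integer vector $\beta_f$ with zero sum and $\partial\beta_f=\mathbf 1_{s_0}-\mathbf 1_f$. One choice is a path from $s_0$ to $f$ minus a multiple of the loop at $s_0$. Write
$$N=nt+\beta_f .$$
We identify the type with the pair $T=(t,f)$, where $t$ lies in a translate $\mathcal L_n$ of $\mathbb Z^m/n$. By Euler's theorem, a pair in $\mathcal L_n\times\mathcal S$ is a type whenever all entries of $nt+\beta_f$ are positive. We write $P_\theta(t,f)$ for the probability of the type class, and set
$$\gamma_f(t)=\sum_e\beta_f(e)\log p_t(e),\qquad H_{\mathcal S}(t)=-\sum_s t(s)\log t(s).$$

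The first lemma is a form of the classical local limit theorem for transition counts.

*Lemma 1:* Let $K\subset\Theta_k$ be compact and $\theta\in K$.

(a) For $t\in K\cap\mathcal L_n$ and $f\in\mathcal S$,
$$P_\theta(t,f)=\big(1+O(1/n)\big)\,n^{-m/2}B(t)\,t(f)\,e^{-nD(t\|\theta)+\gamma_f(\theta)-\gamma_f(t)}.$$

(b) For every type,
$$P_\theta(t,f)\le Cn^{-m/2}e^{-cn|t-\theta|^2},\qquad \big|\log P_\theta(t,f)+\tfrac m2\log n\big|\le C(1+n|t-\theta|^2).$$

(c) Under $P_\theta$, the vector $\sqrt n\,R(\theta)(t-\theta)$ converges in law to $G$, uniformly in $\theta$, and
$$H_\theta(T)=\tfrac m2\log(2\pi en)-\log\det R(\theta)+H_{\mathcal S}(\theta)+o(1).$$

*Proof.* Whittle's formula [13], with its cofactor expanded by the matrix-tree theorem, gives the size of a type class with positive counts as
$$\Upsilon_f(N)\,\frac{\prod_sN(s)!}{\prod_eN(e)!}.$$
Here $\Upsilon_f(N)$ is the sum, over spanning trees directed toward $f$, of the product of $N(sa)/N(s)$ over the edges of the tree. Clearly $\Upsilon_f(N)=(1+O(1/n))\Upsilon_f(t)$. The Markov chain tree theorem [14] states that $\Upsilon_f(t)=t(f)\sum_s\Upsilon_s(t)$.

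Apply to each factorial the expansion
$$\log(nu+j)!=(nu+j+\tfrac12)\log(nu)-nu+\tfrac12\log2\pi+O(1/n),$$
valid for bounded $j$ and $u$ bounded away from zero. Multiplying by $\prod_ep_\theta(e)^{N(e)}$ gives (a), with $B$ replaced by some smooth positive function $\tilde B(t)$ that does not depend on $f$ or $\theta$.

This formula, applied on a larger compact set, and (2) give (b) for $|t-\theta|\le\eta$, with $\eta>0$ small and fixed. For the other types use
$$e^{-Cn}\le P_\theta(t,f)\le e^{-nD(N/n\|\theta)}.$$
The function $D(v\|\theta)$ is continuous for $v$ in the whole probability simplex. Among vectors with $\partial v=0$ it vanishes only at $v=\theta$. Since $N/n=t+O(1/n)$, compactness gives $D(N/n\|\theta)\ge c$ for these types. As $|t-\theta|$ is bounded, (b) follows.

Now sum over all types. By (b) and (2), the sum is a Riemann sum that converges to $\tilde B(\theta)\int e^{-v^{\mathsf T}J(\theta)v/2}dv$. It equals one, so $\tilde B=B$. Part (c) follows from the same Riemann sums, with (b) controlling the tails. □

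We use the order estimator of [5] with penalty $n^{-1/2}$:
$$\hat k(x)=\arg\min_{j\ge0}\{\hat H_j(x)+\alpha^jn^{-1/2}\},$$
where $\hat H_j$ is the empirical conditional entropy of order $j$ and ties go to the smaller order. The next lemma is a locally uniform version of [5, Lemma 3], and its first half follows the argument given there.

*Lemma 2:* Uniformly on compact subsets of $\Theta_k^\circ$, we have $P_\theta(\hat k>k)\le e^{-c\sqrt n}$ and $P_\theta(\hat k<k)\le e^{-cn}$.

*Proof.* If $\hat k(x)=j>k$, then $P_\theta(x)\le e^{-n\hat H_k(x)}\le e^{-n\hat H_j(x)-\alpha^j\sqrt n/2}$. The sum of $e^{-n\hat H_j(x)}$ over a type class of order $j$ is at most one, and there are at most $(n+1)^{\alpha^{j+1}}$ such classes. Summing over $j>k$ gives the first bound.

If $\hat k<k$, then $\hat H_{k-1}-\hat H_k\le\alpha^kn^{-1/2}$, because $\hat H_j$ is nonincreasing in $j$. The left side is a continuous function of $N/n$ that is positive on $\Theta_k^\circ$. So $|t-\theta|\ge c$, and Lemma 1(b) applies. □

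The last lemma will show that likelihood ratios between nearby sources separate any two types, including types with different final states.

*Lemma 3:* Let $K\subset\Theta_k$ be compact. If $\theta\in K$ and $\Delta$ is the difference of the count vectors of two sequences of equal length, then $\|\Pi_\theta\Delta\|\ge c\|\Delta\|$.

*Proof.* The vector $\Delta$ lies in one of the finitely many cosets $\Lambda+\beta_f-\beta_{f'}$. Since $\Pi_\theta$ is injective on $\mathcal V$, we have $\|\Pi_\theta\Delta\|\ge c\|\Delta\|-C$. This settles all but finitely many $\Delta$. By compactness, it remains to show that $\Pi_\theta\Delta=0$ implies $\Delta=0$.

Suppose that $\Pi_\theta\Delta=0$ and $\Delta\neq0$. Let $\mathcal S_+$ and $\mathcal S_-$ be the sets of states with $\Delta(s)>0$ and $\Delta(s)<0$. Both are nonempty, since $\Delta$ has zero sum, so in particular $k\ge1$. Each entry $\Delta(sa)=p_\theta(sa)\Delta(s)$ is an integer. It is at least $1$ for $s\in\mathcal S_+$, at most $-1$ for $s\in\mathcal S_-$, and zero otherwise.

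The sum of $\partial\Delta=\mathbf 1_{f'}-\mathbf 1_f$ over $\mathcal S_+$ is at most one. Each edge leaving $\mathcal S_+$ contributes at least one to this sum, as does each edge from $\mathcal S_-$ into $\mathcal S_+$. Other edges contribute zero. The graph is strongly connected, so exactly one edge leaves $\mathcal S_+$, no edge goes from $\mathcal S_-$ to $\mathcal S_+$, and $f'\in\mathcal S_+$. In the same way, exactly one edge leaves $\mathcal S_-$, no edge goes from $\mathcal S_+$ to $\mathcal S_-$, and $f\in\mathcal S_-$.

The edge leaving $\mathcal S_+$ thus ends at a state $r$ outside both sets. Since $\Delta(r)=\partial\Delta(r)=0$, the edge leaving $\mathcal S_-$ must also end at $r$. The starting states of these two edges then share their last $k-1$ letters, so they have a second common successor $r'\ne r$. No further edge leaves either set, so $r'\in\mathcal S_+\cap\mathcal S_-$, a contradiction. □

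A scheme is a channel $W(y|x)$ on $\mathcal A^n$ for each $n$. Under $P_\theta$, let $Q_\theta$ be its output law and $I_\theta=I(X;Y)$. We use two error measures:
$$d_\theta=\tfrac12\sum_y|Q_\theta(y)-P_\theta(y)|,\qquad \mu_\theta=Q_\theta\{y:Q_\theta(y)\ne P_\theta(y)\}.$$
The set in the second definition has the same mass under $P_\theta$, and $d_\theta\le\mu_\theta$.

Let $\delta=\delta_n\in(0,1]$, and let $\Omega\subset\Theta_k$ be open. A scheme is *$\delta$-accurate on $\Omega$* if $\sup_{\theta\in K}d_\theta\le\delta$ for every compact $K\subset\Omega$ and all large $n$. It is *$\delta$-preserving on $\Omega$* if the same holds for $\mu_\theta$.

We denote the type of $Y$ by $T'=(t',f')$. Since $X$ is uniform given $T$, the conditional law of $Y$ given $T$ does not depend on $\theta$. For any positive function $F$, data processing and the standard Donsker–Varadhan bound give
$$I_\theta\ge I(T;T')\ge\boldsymbol E_\theta\log F(T,T')-\boldsymbol E_\theta\log\sum_\tau P_\theta(\tau)F(\tau,T'). \tag{3}$$

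## III. The variational setting

Suppose that $\delta\to0$ and $n\delta\to\infty$, and put $\eta_n=\big(\sqrt\delta+1/(n\delta)\big)^{1/2}$. Given $x$, the scheme proceeds as follows. All quantities, including $m$, refer to the estimated order.

a. Compute $\hat k(x)$ and the type $(t,f)$. Set $\varepsilon=\delta/((1+\eta_n)\kappa_m)$ and $\sigma^2=\varepsilon n$.

b. Draw a state $f'$ with probability $t(f')$. Draw a Gaussian vector $\xi$ with covariance $\sigma^2J(t)^{-1}$ and mean
$$b(t)=J(t)^{-1}\big(\nabla\gamma_f(t)-\nabla\gamma_{f'}(t)\big). \tag{4}$$
Let $Z=\lfloor\xi+U\rfloor$, coordinatewise, where $U$ is independent and uniform on $[0,1)^m$. Set $T'=(t+Z/n,f')$. If $t\notin\Theta_{\hat k}$, or if this pair is not a type, set $T'=(t,f)$ instead.

c. Output a uniformly drawn sequence of type $T'$.

*Theorem 1 (Direct):* Let $\delta\to0$ and $n\delta\to\infty$. For every $k\ge0$, this scheme is $\delta$-accurate on $\Theta_k^\circ$, and
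$$I_\theta\le\frac m2\log\frac{\kappa_m}{\delta}+o(1)$$
uniformly on compact subsets of $\Theta_k^\circ$.

By Lemma 1(c), the gain over the scheme of [5] is $\frac m2\log(n\delta)-O(1)$ or more, which is unbounded. Unlike $H_\theta(T)$, the bound depends on the source only through $m$. The constant enters through the mean absolute deviation of the chi-square law:
$$\kappa_m=\tfrac14\boldsymbol E\big||G|^2-m\big|=\tfrac12\boldsymbol E\big(m-|G|^2\big)^+ . \tag{5}$$

*Proof of Theorem 1.* Fix a compact $K\subset\Theta_k^\circ$. Let $Y^*$ be the output when the true order replaces $\hat k$, coupled with $Y$ so that the two agree when $\hat k=k$. By Lemma 2, their laws differ by $O(e^{-c\sqrt n})$. By Fano's inequality,
$$I(X;Y)\le I(X;Y^*)+H(Y|Y^*)=I(X;Y^*)+o(1).$$
We may therefore analyze the scheme with the true order. Then $d_\theta$ is the variational distance between the laws of $T$ and $T'$, and $I_\theta\le I(T;T')$.

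We first bound $d_\theta$. Take a smooth function $\chi$ with values in $[0,1]$, compactly supported in $\Theta_k$ and equal to one near $K$. With $v=t-\theta$, put
$$\rho(t)=\chi(t)\,n^{-m/2}B(t)\,e^{-nD(t\|\theta)},$$
$$a_f(t)=t(f)e^{\gamma_f(\theta)-\gamma_f(t)}=t(f)\big[1-\nabla\gamma_f(t)\cdot v+O(|v|^2)\big]. \tag{6}$$
Products containing $\rho$ are extended by zero outside $\Theta_k$. By Lemma 1,
$$\sum_{t,f}|P_\theta(t,f)-\rho(t)a_f(t)|=O(1/n). \tag{7}$$

Write $O^*(\lambda)$ for a function of $t$ bounded in absolute value by $C\lambda n^{-m/2}e^{-cn|v|^2}$. Its sum over any translate of $\mathcal L_n$ is $O(\lambda)$, and its product with $|v|$ is $O^*(\lambda/\sqrt n)$. By (2), the derivatives of $\rho$ of order $i\le3$ are $O^*(n^{i/2})$. More precisely, with $J=J(t)$,
$$\nabla\rho=-nJv\,\rho+O^*(1),\qquad \nabla^2\rho=\big(n^2Jvv^{\mathsf T}J-nJ\big)\rho+O^*(\sqrt n). \tag{8}$$

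Fix $f,f'$, and let $q(z|t)$ be the law of $Z$. It is the integral of $\prod_i(1-|z_i-\xi_i|)^+$ against the density of $\xi$. For large $n$ we have $1\le\sigma^2\le n$. On the support of $\chi$, that density and its $t$-derivatives of order at most three are bounded by $C\sigma^{-m}e^{-c|\xi|^2/\sigma^2}$. Hence
$$|\nabla_t^iq(z|t)|\le C\sigma^{-m}e^{-c|z|^2/\sigma^2},\qquad 0\le i\le3. \tag{9}$$
Given $\xi$, the rounding is unbiased and has bounded covariance. Thus $\boldsymbol EZ=b(t)$ and
$$M(t):=\boldsymbol EZZ^{\mathsf T}=\sigma^2J^{-1}+M_0(t),$$
where $M_0$ and its first two derivatives are bounded, by the same bound on the density.

For $t$ in the support of $\chi$, the exception in step b requires $|Z|\ge cn$, which has probability $O(e^{-cn})$. By (7), the law of $T'$ is therefore within $O(1/n)$, in $L_1$, of
$$\tilde Q(t,f')=\sum_f\sum_{z\in\mathbb Z^m}\Phi(t-z/n)\,q(z\,|\,t-z/n),\qquad \Phi(t)=\rho(t)a_f(t)t(f').$$
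Here $\Phi,q,b,M$ depend on $(f,f')$. For each fixed $z$, expand the smooth function $\Phi(\cdot)q(z|\cdot)$ about $t$, as in the Kramers–Moyal expansion. The sum over $z$ becomes
$$\Phi-\frac1n\operatorname{div}(\Phi b)+\frac1{2n^2}\sum_{i,j}\frac{\partial^2(\Phi M_{ij})}{\partial t_i\,\partial t_j}+\mathrm{Rem}(t). \tag{10}$$
By (9), the third derivatives of $\Phi(\cdot)q(z|\cdot)$ are $O^*\big(n^{3/2}\sigma^{-m}e^{-c|z|^2/\sigma^2}\big)$. Using the integral form of the remainder and summing over $t$ first, we get
$$\sum_{t\in\mathcal L_n}|\mathrm{Rem}(t)|\le C\sum_z\frac{|z|^3}{n^{3/2}}\,\sigma^{-m}e^{-c|z|^2/\sigma^2}=O(\varepsilon^{3/2}).$$

By (4), (6), and (8), the first three terms of (10) are, in order,
$$
\begin{aligned}
&t(f)t(f')\,[1-\nabla\gamma_f\cdot v]\,\rho+O^*(1/n),\\
&t(f)t(f')\,[(\nabla\gamma_f-\nabla\gamma_{f'})\cdot v]\,\rho+O^*(1/n),\\
&\tfrac\varepsilon2\,t(f)t(f')\,[nv^{\mathsf T}Jv-m]\,\rho+O^*(\varepsilon/\sqrt n+1/n).
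\end{aligned}
$$
The first two add up to $t(f)a_{f'}\rho+O^*(1/n)$. This cancellation is the purpose of (4). Summing over $f$ and using $\varepsilon/\sqrt n\le\varepsilon^{3/2}$, we obtain
$$\sum_{t,f'}|\tilde Q(t,f')-\rho(t)a_{f'}(t)|=\frac\varepsilon2\sum_t|nv^{\mathsf T}Jv-m|\,\rho(t)+O(\varepsilon^{3/2}+1/n).$$

Put $u=\sqrt nR(\theta)v$. By (2), the summand on the right is $\big||u|^2-m\big|\varphi(u)\,n^{-m/2}\det R(\theta)+O^*(n^{-1/2})$. This gives a Riemann sum of mesh $O(n^{-1/2})$ for a Lipschitz function whose gradient has Gaussian decay. By (5), it equals $4\kappa_m+O(n^{-1/2})$. Consequently,
$$d_\theta=\kappa_m\varepsilon+O(\varepsilon^{3/2}+1/n)=\frac{\delta}{1+\eta_n}+O(\delta\eta_n^2).$$
The error term also absorbs the error from order estimation. Since $\eta_n\to0$, we have $d_\theta\le\delta$ for large $n$.

We next bound $I(T;T')=H(T')-H(T'|T)$. Let $\iota(\tau)=-\log P_\theta(\tau)-\frac m2\log n$. By Lemma 1(b), $\boldsymbol E\iota(T)^2=O(1)$. The same holds for $T'$. Indeed, on the support of $\chi$ we have $|t'-\theta|\le|v|+|Z|/n$ and $\boldsymbol E|Z|^4=O(n^2)$, while the other inputs have exponentially small probability and $|\iota|\le Cn$ always. The Cauchy–Schwarz inequality now gives $|\boldsymbol E\iota(T')-\boldsymbol E\iota(T)|\le C\sqrt{d_\theta}$. Hence
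$$H(T')\le-\boldsymbol E\log P_\theta(T')=H_\theta(T)+o(1). \tag{11}$$

Fix $(t,f)$ with $t$ in the support of $\chi$. A density on a unit cube has nonpositive differential entropy $\mathsf h$. So, given $f'$, we have $H(Z)\ge\mathsf h(\xi+U)\ge\mathsf h(\xi)$. Distinct outcomes $(Z,f')$ yield distinct types, except possibly for $(0,f)$ and the outcomes with $|Z|\ge cn$. By (9) and $\sigma\to\infty$, these exceptions contribute $o(1)$ to the entropy of $(Z,f')$. Thus
$$H(T'|T=(t,f))\ge H_{\mathcal S}(t)+\tfrac m2\log(2\pi e\,\varepsilon n)-\log\det R(t)-o(1).$$
Averaging and applying Lemma 1(b) and (c) gives $H(T'|T)\ge H_\theta(T)+\frac m2\log\varepsilon-o(1)$. Together with (11), this yields $I_\theta\le\frac m2\log(1/\varepsilon)+o(1)$, as claimed. □

The converse applies to arbitrary schemes, which may know both $k$ and $\Omega$.

*Theorem 2 (Converse):* Let a scheme be $\delta$-accurate on an open set $\Omega\subset\Theta_k$.

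(a) Uniformly on compact subsets of $\Omega$,
$$I_\theta\ge\tfrac m2\log\min\{n,1/\delta\}-O(1).$$

(b) If $n\delta\to0$, then $I_\theta\ge H_\theta(T)-o(1)$, uniformly on compact subsets of $\Omega$.

(c) Suppose that $\delta\to0$ and $n\delta\to\infty$. Let $w$ be a probability density with compact support in $\Omega$ such that $\sqrt w$ is Lipschitz. Then
$$\int w(\theta)I_\theta\,d\theta\ge\frac m2\log\frac{\kappa_m}\delta-o(1).$$

By (c), no scheme improves on Theorem 1 by a positive constant uniformly on an open set, however small. Part (b) reaches the conclusion of [5, Theorem 2] while allowing the probability of every sequence to change, by a total of $o(1/n)$. Theorem 1 shows that this conclusion fails once $n\delta\to\infty$. For $n\delta=O(1)$, the upper bound $H_\theta(T)+o(1)$ is achieved by the scheme of [5], and also follows from Theorem 3 below. This accounts for all of (1).

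*Proof of Theorem 2.* For (a) and (b), let $\Delta=N(X)-N(Y)$. We first show that
$$\boldsymbol E_\theta\min\{\|\Delta\|,\sqrt n\}\le C\sqrt{n\delta}. \tag{12}$$

Fix an edge $e=sa$. Obtain $\theta'$ from $\theta$ by multiplying $p_\theta(sa)$ by $\exp(n^{-1/2})$ and renormalizing the transitions out of $s$. Both sources lie in a fixed compact subset of $\Omega$ for large $n$. Their log-likelihood ratio is
$$\lambda(x)=\log\frac{P_{\theta'}(x)}{P_\theta(x)}=\frac{N(sa)-p_nN(s)}{\sqrt n}, \tag{13}$$
where $p_n=p_\theta(sa)+O(n^{-1/2})$ does not depend on $x$. Since $\Pi_\theta\theta=0$, we have $|\lambda|\le C(1+\sqrt n|t-\theta|)$. So $\boldsymbol E_\theta e^{2|\lambda(X)|}\le C$, by Lemma 1(b).

Let a fair bit $S$ select the source $\theta'$ if $S=1$ and $\theta$ otherwise. Put $\pi(x)=\Pr(S=1|X=x)=1/(1+e^{-\lambda(x)})$. Because $S\to X\to Y$ is a Markov chain,
$$\boldsymbol E(\pi(X)-\pi(Y))^2=\boldsymbol E(S-\pi(Y))^2-\boldsymbol E(S-\pi(X))^2\le\delta.$$
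The inequality holds because the loss lies in $[0,1]$ and, given $S$, the laws of $X$ and $Y$ are within $\delta$. It follows that $\boldsymbol E_\theta(\pi(X)-\pi(Y))^2\le2\delta$.

The logistic function has derivative at least $e^{-|\lambda|}/4$ at $\lambda$. Hence
$$\min\{|\lambda(X)-\lambda(Y)|,1\}\le4e^{|\lambda(X)|+1}\,|\pi(X)-\pi(Y)|.$$
By Cauchy–Schwarz, the left side has expectation at most $C\sqrt\delta$ under $\theta$. On the other hand, by (13) and Lemma 3, the maximum over edges of $|\lambda(X)-\lambda(Y)|$ is at least
$$n^{-1/2}\big(\|\Pi_\theta\Delta\|-Cn^{-1/2}\|\Delta\|\big)\ge c\,n^{-1/2}\|\Delta\|.$$
Summing over the edges proves (12).

*Part (a).* Let $r=\max\{1,\sqrt{n\delta}\}$, so that $r\le\sqrt n$. Apply (3) with
$$F=\big(1+\min\{\|\Delta\|,\sqrt n\}/r\big)^{-(m+1)}.$$
By (12), $\boldsymbol E_\theta\log F\ge-C$. Each type has probability at most $Cn^{-m/2}$, and $\Delta$ ranges over finitely many cosets of a lattice of rank $m$. For every $\tau'$, therefore,
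$$\sum_\tau P_\theta(\tau)F(\tau,\tau')\le Cn^{-m/2}r^m+(r/\sqrt n)^{m+1}\le C(r/\sqrt n)^m.$$
Thus $I_\theta\ge m\log(\sqrt n/r)-C$, which is (a).

*Part (b).* Since $\|\Delta\|\le n$, we have $\log(1+\|\Delta\|)\le\min\{\|\Delta\|,\sqrt n\}$. So $\boldsymbol E_\theta\log(1+\|\Delta\|)\to0$ by (12). For $j>\alpha^{k+1}$, compare the law of $\Delta$ with the law proportional to $(1+\|v\|)^{-j}$ on integer edge vectors:
$$H(T|T')\le H(\Delta)\le j\,\boldsymbol E_\theta\log(1+\|\Delta\|)+\log\sum_v(1+\|v\|)^{-j}.$$
Letting $n\to\infty$ and then $j\to\infty$ gives $H(T|T')\to0$. Since $I_\theta\ge H_\theta(T)-H(T|T')$, (b) follows.

*Part (c).* We derive a sharp bound on the displacement of the type from a test function, and then apply (3).

Let $\psi:\mathbb R^m\to[0,1]$ be smooth, radial, nonincreasing in the radius, and compactly supported. Define
$$\kappa_\psi=\tfrac12\boldsymbol E[(m-|G|^2)\psi(G)],\qquad \ell(\zeta)=\boldsymbol E[\psi(G)-\psi(G-\zeta)].$$
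By (5), $\kappa_\psi$ approaches $\kappa_m$ as $\psi$ approaches the indicator of the ball of radius $\sqrt m$. It suffices to prove (c) with $\kappa_\psi$ in place of $\kappa_m$, for each fixed $\psi$ with $\kappa_\psi>0$. Constants may now depend on $\psi$ and $w$.

By symmetry,
$$2\ell(\zeta)=\int[\psi(h)-\psi(h-\zeta)][\varphi(h)-\varphi(h-\zeta)]\,dh,$$
which is positive for $\zeta\ne0$. Also, $\ell(\zeta)$ tends to $\boldsymbol E\psi(G)>0$ as $|\zeta|\to\infty$. These facts and a Taylor expansion of $\int\psi(h)\varphi(h+\zeta)\,dh$ give
$$\ell(\zeta)=\frac{\kappa_\psi}m|\zeta|^2+O(|\zeta|^3),\qquad c\bar\zeta^{\,2}\le\ell(\zeta)\le C\bar\zeta^{\,2},\qquad \bar\zeta:=\min\{|\zeta|,1\}. \tag{14}$$

Let $K\subset\Theta_k$ be compact and convex, with the support of $w$ in its interior. For types $\tau=(t,f)$ and $\tau'=(t',f')$ with $t\in K$, put
$$\zeta=\sqrt n\,R(t)(t'-t),\qquad L(\tau,\tau')=\ell(\zeta).$$
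For $t\notin K$, put $L=1$. We claim that
$$\int w(\theta)\,\boldsymbol E_\theta L(T,T')\,d\theta\le(1+o(1))\,\delta. \tag{15}$$

To prove the claim, let $g_\theta(t)=\psi(\sqrt nR(\theta)(t-\theta))$ and
$$\bar P(\tau)=\int w(\theta)P_\theta(\tau)\,d\theta,\qquad \Psi(\tau,\tau')=\int w(\theta)P_\theta(\tau)[g_\theta(t)-g_\theta(t')]\,d\theta.$$
Write $W(\tau'|\tau)$ for the conditional law of $T'$ given $T$. Since $0\le g_\theta\le1$, accuracy implies
$$\sum_{\tau,\tau'}W(\tau'|\tau)\Psi(\tau,\tau')\le\delta. \tag{16}$$

Fix $\tau$ with $t\in K$. Substitute $\theta=t+R(t)^{-1}h/\sqrt n$, and put $r=\sqrt{w(t)/n}+1/n$. Since $\sqrt w$ is bounded and Lipschitz, $w(t)/\sqrt n\le Cr$ and $|w(\theta)-w(t)|\le Cr(1+|h|^2)$. Lemma 1(a) and (2) then give
$$
\begin{aligned}
w(\theta)P_\theta(\tau)\,d\theta&=n^{-m}t(f)\,w(\theta)\big[\varphi(h)+O(n^{-1/2}e^{-c|h|^2})\big]dh\\
&=n^{-m}t(f)\big[w(t)\varphi(h)+O(re^{-c|h|^2})\big]dh .
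\end{aligned}\tag{17}
$$

For $\theta$ in the support of $w$, the matrix $A=R(\theta)R(t)^{-1}$ lies in a compact set of invertible matrices, and it differs from the identity by $O(|h|/\sqrt n)$. So the function $u\mapsto\psi(Au)-\psi(u)$ and its gradient are $O(|h|/\sqrt n)$, uniformly in $u$. Therefore
$$g_\theta(t)-g_\theta(t')=\psi(Ah)-\psi(A(h-\zeta))=\psi(h)-\psi(h-\zeta)+O(\bar\zeta|h|/\sqrt n).$$
Moreover, $|\psi(h)-\psi(h-\zeta)|\le C\bar\zeta$. Integrating against (17) yields
$$\bar P(\tau)=n^{-m}t(f)[w(t)+O(r)],\qquad \Psi(\tau,\tau')=\bar P(\tau)\ell(\zeta)+O(n^{-m}r\bar\zeta). \tag{18}$$

We use the arithmetic–geometric mean inequality twice. The first relation in (18) implies $n^{-m}w(t)\le C\bar P(\tau)+Cn^{-m-1}$. By (14), $r\bar\zeta\le\eta\,w(t)\ell(\zeta)+C_\eta/n$ for every $\eta>0$. After rescaling $\eta$, the second relation in (18) becomes
$$\Psi(\tau,\tau')\ge(1-\eta)\bar P(\tau)\ell(\zeta)-C_\eta n^{-m-1}.$$
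There are $O(n^m)$ types, and those with $t\notin K$ have exponentially small $\bar P$-mass. So (16) bounds $1-\eta$ times the left side of (15) by $\delta+C_\eta/n$. Since $n\delta\to\infty$ and $\eta$ is arbitrary, (15) follows.

Now let $F=\exp\{-mL/(2\delta)\}$ and $\varepsilon=\delta/\kappa_\psi$. Fix $\theta$ in the support of $w$ and a type $\tau'$, and put $u'=\sqrt nR(\theta)(t'-\theta)$. We bound $\sum_\tau P_\theta(\tau)F(\tau,\tau')$.

If $t\notin K$ or $|\zeta|>\delta^{1/4}$, then $F\le\exp(-c\delta^{-1/2})=o(\varepsilon^{m/2})$ by (14). For the remaining types, if there are any, $\sqrt n|t-t'|=O(\delta^{1/4})$. Writing $z=n(t'-t)\in\mathbb Z^m$, we get from (14), Lemma 1(a), and (2) that
$$F\le\exp\Big\{-(1-o(1))\frac{|R(t')z|^2}{2\varepsilon n}\Big\},\qquad \sum_fP_\theta(t,f)\le n^{-m/2}B(t')\big(e^{-|u'|^2/2}+o(1)\big).$$
Since $\varepsilon n\to\infty$, the first bound sums over $z$ to $(1+o(1))(\varepsilon n)^{m/2}/B(t')$. For each fixed $\eta>0$ and large $n$, it follows that
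$$\sum_\tau P_\theta(\tau)F(\tau,\tau')\le\varepsilon^{m/2}\big(e^{-|u'|^2/2}+\eta\big), \tag{19}$$
uniformly in $\theta$ and $\tau'$.

By Lemma 1(c) and $\delta\to0$, the vector $u'$ computed from $T'$ converges in law to $G$, uniformly in $\theta$. Integrating (3) against $w$ and inserting (15) and (19), we obtain
$$\int w(\theta)I_\theta\,d\theta\ge\frac m2\log\frac1\varepsilon-\frac m2-\boldsymbol E\log\big(e^{-|G|^2/2}+\eta\big)-o(1).$$
As $\eta\to0$, the expectation tends to $-m/2$. This proves (c). □

## IV. The exact preservation setting

We turn to the criterion of [5], which demands $Q_\theta(y)=P_\theta(y)$ outside a set of small mass. We use the partition introduced there. The class $\mathcal M(x)$ consists of the sequences that share with $x$ both the estimated order and the type of that order.

Put $\delta'=\max\{\delta-1/n,0\}$, and mark $\lfloor\delta'|\mathcal M|\rfloor$ sequences in each class $\mathcal M$, once and for all. The scheme draws uniformly from $\mathcal M(x)$. It outputs the drawn sequence if that sequence is unmarked, and $0^n$ otherwise. For $\delta\le1/n$, this is the scheme of [5].

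*Theorem 3 (Direct):* Let $\delta\to0$ and $\log(1/\delta)=o(n)$. For every $k\ge0$, this scheme is $\delta$-preserving on $\Theta_k^\circ$, and
$$I_\theta\le(1-\delta)H_\theta(T)+o(1)$$
uniformly on compact subsets of $\Theta_k^\circ$.

*Proof.* The law $P_\theta$ is constant on each class with $\hat k\ge k$. So $Q_\theta(y)=P_\theta(y)$ unless $y$ is marked, $y=0^n$, or $\hat k(y)<k$. By Lemma 2, $\mu_\theta\le\delta'+Ce^{-cn}\le\delta$ for large $n$.

Let $\mathcal M=\mathcal M(X)$, and let $S$ indicate that the drawn sequence is marked. The output is constant when $S=1$, so
$$
\begin{aligned}
I_\theta=I(\mathcal M;Y)&\le H(S)+\Pr(S=0)H(\mathcal M|S=0)\\
&\le H(S)-\boldsymbol E[(1-S)\log P_\theta(\mathcal M)]\\
&\le H(S)+(1-\delta')H(\mathcal M)+Cn\,\boldsymbol E|\mathcal M|^{-1}.
\end{aligned}
$$
The last step uses $\Pr(S=0|\mathcal M)\le1-\delta'+1/|\mathcal M|$ and $P_\theta(\mathcal M)\ge e^{-Cn}$.

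We have $H(S)=o(1)$, since $\Pr(S=1)\le\delta$. Each of the $O(n^m)$ classes with $\hat k=k$ contributes at most $\max_xP_\theta(x)\le e^{-cn}$ to $\boldsymbol E|\mathcal M|^{-1}$. The other classes contribute $O(e^{-c\sqrt n})$ in total. Finally, $T$ determines $\mathcal M$ when $\hat k=k$, so Fano's inequality gives $H(\mathcal M)\le H_\theta(T)+o(1)$. Since $(\delta-\delta')H_\theta(T)=o(1)$, the bound follows. □

*Theorem 4 (Converse):* If a scheme is $\delta$-preserving on an open set $\Omega\subset\Theta_k$, then
$$I_\theta\ge(1-\delta)H_\theta(T)-C\sqrt\delta$$
uniformly on compact subsets of $\Omega$.

*Proof.* For each $y$, the difference $Q_\theta(y)-P_\theta(y)$ is a polynomial in the free transition probabilities. Let $\mathcal G$ be the set of $y$ for which this polynomial is identically zero. For $\theta$ outside the zero sets of the other polynomials, $\mu_\theta=P_\theta(\mathcal G^c)$. Such $\theta$ are dense. Applying the hypothesis on a slightly larger compact set and using continuity, we get $P_\theta(\mathcal G^c)\le\delta$ throughout any given compact subset of $\Omega$.

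Let $y\in\mathcal G$ and $W(y|x)>0$. Then $P_\theta(x)W(y|x)\le P_\theta(y)$ for every $\theta\in\Theta_k$. Let the transition probability of one edge $e$ tend to zero while all the others stay bounded away from zero. The inequality forces $e$ to occur in $x$ at least as often as in $y$. This holds for every edge, and both count vectors sum to $n$, so $x$ and $y$ have the same type.

An output in $\mathcal G$ therefore determines $T$. Write $I(T;Y)$ as an average of divergences and discard the nonnegative terms with $y\notin\mathcal G$:
$$
\begin{aligned}
I_\theta&\ge-\sum_{y\in\mathcal G}P_\theta(y)\log P_\theta(T(y))\\
&\ge P_\theta(\mathcal G)H_\theta(T)-\sqrt{P_\theta(\mathcal G^c)\operatorname{Var}_\theta\big(\log P_\theta(T)\big)}.
\end{aligned}
$$
The second step is the Cauchy–Schwarz inequality. The variance is bounded by Lemma 1(b). □

Since $H_\theta(T)=\frac m2\log n+O(1)$, Theorems 3 and 4 show that, for vanishing $\delta$, the bound $I_\theta\ge H_\theta(T)-o(1)$ holds for all $\delta$-preserving schemes if and only if $\delta\log n\to0$. Under this criterion, no vanishing $\delta$ changes the leading term $\frac m2\log n$. Under the variational criterion, Theorems 1 and 2 show that a vanishing error allows the mutual information to grow arbitrarily slowly, though never to remain bounded.
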